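# When Do Early Exits Compound? A Critical Depth for Conditional Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze tree networks of conditional perceptrons in the regime of large fan-in $n$. A neuron that ignores an input spares the whole subtree below it, so one may hope that savings multiply over the layers. We show that in the wide limit, the savings of pruning and of ordinary early exits do not. We then introduce resumable conditional perceptrons, which can be asked for a better answer after they have exited. For arbitrary weights, they evaluate a tree of depth $L$ without any error while reading an expected fraction of at most $7\cdot 0.95^{L-\log^* n}$ of its inputs, where $\log^*$ is the iterated logarithm. Conversely, for random or equal weights, every errorless algorithm reads almost all inputs when $\log^* n-L$ is large. The critical depth for lossless conditional computation is thus $\log^* n+O(1)$. As a special case, recursive $n$-ary majority has average-case query complexity $O_n((0.95n)^L)$, although a single gate needs $(1-o(1))n$ queries.

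## 1. Introduction

The conditional perceptron of Koyuncu [6] first evaluates the inputs with the largest weights, and ignores the others if the resulting local field is strong enough. Related stopping rules are used in binary networks [9]. For one neuron, a constant fraction of the computation is saved at the price of a small error. A sequel [7] describes how pruning errors accumulate in deep networks, and analyzes exits placed at intermediate layers. We ask what happens when conditional perceptrons feed one another, and an ignored input is never computed. *Do the savings of the layers multiply, or are they consumed by the errors?*

We answer this question for tree networks. The savings do multiply, provided that a neuron can resume its computation after an exit. They can then be obtained with no error at all. The effect sets in at depth $\log^* n$, and no algorithm can bring it about more than a constant number of layers earlier.

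The closest work concerns the query complexity of recursive majority. For fan-in three, it is known that evaluating subtrees partially improves on evaluating them one after another [4, 5, 10, 14]. Worst-case bounds for general fan-in are given in [8]. For large $n$ and uniform inputs, evaluating subtrees one after another takes $(n-\Theta(\sqrt n))^L$ queries, and we know of no earlier bound of order $(cn)^L$ with $c<1$ independent of $n$. Besides partial evaluation, we borrow two ideas: the critical index of a weight vector [15], and the use of an approximate evaluation to choose which children to certify [1]. An iterated logarithm also governs the number of rounds in noisy computation [3], which is a different problem.

The paper proceeds as follows. Section 2 defines the model and the resumable perceptron. Section 3 bounds the savings of pruning and ordinary exits. Section 4 contains the main results. All proofs are in the appendices.

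## 2. Resumable Conditional Perceptrons

A *network* is a complete $n$-ary tree of depth $L$. Its $n^L$ leaves form layer $0$ and carry independent inputs, which are either all $N(0,1)$ or all uniform on $\{-1,1\}$. Every other node is a neuron with its own unit weight vector $\mathbf w$. If its children have values $y_1,\ldots,y_n$, it has local field $v\triangleq\sum_i w_iy_i$ and value $y\triangleq\sigma(v)$, where $\sigma$ is the sign function. We assume that the weights are nonzero and that $\mathbf w^T\mathbf y\ne0$ on $\{-1,1\}^n$. Throughout, $n$ exceeds a sufficiently large absolute constant, and $C,c>0$ are absolute constants that may change between occurrences.

An *evaluator* knows the weights, reads inputs adaptively, and guesses the value of the root. It may be randomized. Its *cost* $\mu$ is the expected fraction of the inputs that it reads. For $0\le\delta\le\frac14$, let $\mu^*(\delta)$ be the infimum of the cost over evaluators with error probability at most $\delta$. Against any teacher, the generalization error of such an evaluator exceeds that of the full network by at most $\delta$.

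We now construct our evaluator. Let

$$\eta\triangleq n^{-1/8},\qquad J\triangleq\lfloor 0.1\log_2 n\rfloor,\qquad K\triangleq\lceil\log_2 n\rceil .$$

A neuron receives *requests* with a precision $k\in\{7,\ldots,K\}\cup\{\infty\}$. Its answer $y^{(k)}$ will be wrong with probability at most $4^{-k}$. Requests with $k=\infty$ are called *exact*. A neuron in layer $1$ answers every request by reading all of its inputs.

For a higher neuron, order the children so that $|w_1|\ge\cdots\ge|w_n|$. Call the neuron *regular* if $w_{h+1}^2\le\eta^2\sum_{i>h}w_i^2$ for some integer $0\le h\le\sqrt n$. In that case, take the least such $h$ and rescale the weights so that $\sum_{i>h}w_i^2=1$. Then $|w_i|\le\eta$ for $i>h$. For $h\le r\le n$, define

$$W_r\triangleq\sum_{i\le h}w_iy_i+\sum_{h<i\le r}w_iy_i^{(7)},\qquad R_r\triangleq\sum_{i>r}w_i^2,\qquad S_r\triangleq\sqrt{R_r+2^{-12}}, \tag{1}$$

and for $7\le j\le J$, define

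$$V_j\triangleq\sum_{i\le h}w_iy_i+\sum_{i>h}w_iy_i^{(j)},\qquad \tau_{j,k}\triangleq4\sqrt{j+k}\;2^{-j}. \tag{2}$$

A regular neuron serves a request of finite precision $k$ as follows.

1. It sends exact requests to the children $1,\ldots,h$.
2. *Sweep.* If $k=7$, it computes $W_h,W_{h+1},\ldots,W_n$ in turn, and exits with $\sigma(W_r)$ as soon as $|W_r|\ge4S_r$.
3. *Refinement.* For $j=7,\ldots,J$, it requests precision $j$ from all children $i>h$, and exits with $\sigma(V_j)$ if $|V_j|>\tau_{j,k}$.
4. If it has not exited, it sends exact requests to all children and returns $y$.

To serve an exact request, a regular neuron requests precision $K$ from all children and forms the guess $\hat y\triangleq\sigma(\sum_iw_iy_i^{(K)})$. It then sends exact requests to the *supporters*, which are the children with $\hat y\,w_iy_i^{(K)}>0$. If all of them confirm their answers, it returns $\hat y$. Otherwise, it sends exact requests to all children and returns $y$.

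An irregular neuron treats all requests alike. With $H\triangleq\lfloor\sqrt n\rfloor$, it sends exact requests to the children $1,\ldots,H$. If $|\sum_{i\le H}w_iy_i|>\sum_{i>H}|w_i|$, it exits with the sign of this partial field. Otherwise, it sends exact requests to all children and returns $y$.

All answers and fields are stored, so that no input is read twice. Each visited neuron in layer $1$ takes $2n$ floating point operations, and the remaining work amounts to $O(\log^2n)$ operations per visited neuron.

## 3. A Ceiling Theorem for Pruning and Ordinary Exits

We first show why resumption is needed. Call an evaluator *one-pass* if each node has a single subroutine, which takes no argument. The subroutine of a leaf reads its input. The subroutine of a neuron calls those of its children in any adaptive order, each at most once, and may stop at any time with an arbitrary message. Subroutines may use private randomness. This class includes every pruned network, even with retrained weights. It also includes every tree of conditional perceptrons in the sense of [6], with any number of exits per neuron.

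A lower bound must exclude networks that depend on only a few inputs. We call a network *spread* if each of its unit weight vectors satisfies

$$\sum_iw_i^4\le\frac4n,\qquad \#\{i:|w_i|\le x/\sqrt n\}\le2xn\quad\text{for all }x\ge n^{-1/4}. \tag{3}$$

Majority networks are spread. So are networks of depth $L\le n^{1/4}$ whose weight vectors are uniform on the sphere, with probability at least $1-e^{-c\sqrt n}$ (Lemma 6).

**Theorem 1** *On a spread network, every one-pass evaluator with error probability at most $\delta$ has cost*

$$\mu\ge1-C\big(\log\tfrac1\delta\big)^{-1/3}-CL(\log n)^{-1/3}. \tag{4}$$

As $n\to\infty$, the last term vanishes and the ceiling on the savings does not depend on the depth. Informally, a neuron turns an error rate $\epsilon$ among its children into an error rate of order $\sqrt\epsilon$. The tolerable error is therefore squared at each step away from the root, and the lower layers can skip almost nothing.

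## 4. Computational Performance of Resumable Perceptrons

Let $\mathrm{tow}(0)\triangleq1$ and $\mathrm{tow}(r+1)\triangleq2^{\mathrm{tow}(r)}$, and let $\log^*N$ be the least $r\ge0$ with $\mathrm{tow}(r)\ge N$. Define

$$\ell\triangleq\log^*\min\{n,1/\delta\},$$

so that $\ell=\log^*n$ when no error is allowed.

### 4.1. Achievable Savings

**Theorem 2** *For every network and every $0\le\delta\le\frac14$, resumable conditional perceptrons achieve error probability at most $\delta$ with cost*

$$\mu\le7\cdot0.95^{\,L-\ell}. \tag{5}$$

*If the weight vectors are uniform on the sphere and $L\le n^{1/4}$, then with probability at least $1-e^{-c\sqrt n}$ over the weights, $0.95$ can be replaced by $0.8$.*

The reason is that a typical local field is of order one. By (2), a neuron that is asked for precision $k$ typically needs precision only $O(\log k)$ from its children. It asks for more only in the rare event that its field is small. Thus the demand for precision falls as we move away from the root. After about $\ell$ layers, it reaches the lowest level, where each sweep discards a constant fraction of the remaining subtrees.

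For odd $n$ and equal weights, Theorem 2 evaluates recursive majority on uniform bits without error, using at most $7(20/19)^{\log^*n}(0.95n)^L$ expected queries. The constant $0.95$ cannot be replaced by one below $2/\pi$. Indeed, the expected number of queries for a monotone function is at least its squared total influence [12], which here is at least $(2n/\pi)^L$.

### 4.2. The Critical Depth

The next theorem applies to all evaluators. It shows that the delay of $\ell$ layers in (5) is unavoidable, and that the subsequent decay is at most exponential.

**Theorem 3** *For every spread network and every $0\le\delta\le\frac14$, we have*

$$\mu^*(\delta)\ge c^{\,1+\max\{L-\ell,\,0\}}. \tag{6}$$

*Moreover, if $L<\ell$, then*

$$\mu^*(\delta)\ge1-4\,\mathrm{tow}(\ell-L-1)^{-1/8}. \tag{7}$$

Theorems 2 and 3 immediately give the following.

**Corollary 4** *Along any sequence of spread networks and error tolerances, $\mu^*(\delta)\to0$ if and only if $L-\ell\to\infty$. If $L-\ell\to-\infty$, then $\mu^*(\delta)\to1$.*

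For example, let $L=2\log^*n$ and $n\to\infty$. Every one-pass evaluator with vanishing error reads almost all of the inputs. Resumable perceptrons read almost none of them, and make no errors.

These results are asymptotic. The width that the proofs require is very large, and we have not determined the optimal base of the exponential. They also rely on the tree structure, in which an ignored neuron is not needed by another parent.

## Appendix A. Proof of Theorem 1

### A.1. Some auxiliary results

Let $\Phi$ be the standard normal distribution function. We use three classical inequalities.

**Proposition 5** *Let $Z=\sum_iZ_i$, where the $Z_i$ are independent and centered, $|Z_i|\le b$, and $\mathrm{var}(Z)=s^2>0$.*

*(a) (Berry–Esseen [16]) $|\mathrm P(Z\le xs)-\Phi(x)|\le b/s$ for all $x$.*

*(b) (Bernstein [2]) $\mathrm P(|Z|>x)\le2\exp\big(-\frac{x^2/2}{s^2+bx/3}\big)$ for all $x>0$.*

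*(c) (Kolmogorov–Rogozin [13]) If $g$ of the $Z_i$ each give probability at most $\frac34$ to every interval of length $x$, then $Z$ gives probability at most $C/\sqrt g$ to every such interval.*

The next lemma collects the properties of random weights that we need. Its last assertion is a uniform consequence of the concentration phenomenon in [6, Corollary 2].

**Lemma 6** *Let the weight vectors be uniform on the sphere and $L\le n^{1/4}$. With probability at least $1-e^{-c\sqrt n}$, the network is spread, and the $qn$ smallest squared weights of each neuron sum to at most $q^3+o(1)$, uniformly over $q$ and the neuron.*

**Proof** Write $\mathbf w=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. Each of the following fails with probability at most $e^{-c\sqrt n}$:

- $|\,\|\mathbf g\|^2/n-1|\le n^{-1/4}$.
- $\sum_ig_i^4\le3.5n$.
- The empirical distribution function of the $|g_i|$ is uniformly within $n^{-1/4}$ of the true one.

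The first two follow from Gaussian concentration for the $1$-Lipschitz functions $\|\cdot\|_2$ and $\|\cdot\|_4$ [2]. The third is the Dvoretzky–Kiefer–Wolfowitz inequality [11]. Together, they imply (3), since $\mathrm P(|g_1|\le x)\le0.8x$.

Let $\xi$ be the quantile function of $|g_1|$. On the same events, the $qn$ smallest squared weights sum to $\int_0^q\xi^2+o(1)$ for each fixed $q$, and monotonicity makes this uniform in $q$. As $\xi$ is convex with $\xi(0)=0$, we have $\int_0^q\xi^2=q\int_0^1\xi(qp)^2\,\mathrm dp\le q^3$. A union bound over the at most $n^L$ neurons concludes the proof. ■

We now set up notation for both lower bounds. The *transcript* $\mathcal F$ of an evaluator consists of its random bits and the positions and values of the inputs that it has read. Given $\mathcal F$, the unread inputs are independent and retain their original law. Hence the children of any neuron are conditionally independent.

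For a node with value $y$, let $z\triangleq\mathrm E[y|\mathcal F]$ and $U\triangleq\mathrm{var}(y|\mathcal F)$. For a neuron, $U=1-z^2$. For a leaf, $U$ is the indicator that the leaf is unread. An error probability of at most $\delta\le\frac14$ implies $\mathrm E[1-|z|]\le2\delta$ at the root, so that

$$\mathrm EU\le4\delta,\qquad \mathrm Ez^2\ge\tfrac14\qquad\text{at the root}. \tag{8}$$

For a neuron with unit weight vector, let $a\triangleq\mathrm E[v|\mathcal F]$ and $s^2\triangleq\mathrm{var}(v|\mathcal F)=\sum_iw_i^2U_i$. Note that $\mathrm Ea^2+\mathrm Es^2=1$.

**Lemma 7** *Consider a neuron of a spread network.*

*(a) Any $qn$ of its squared weights, where $q\ge4n^{-1/4}$, sum to at least $q^3/32$.*

*(b) If $s>0$, then $U\ge\Phi(-|a|/s)-3n^{-1/4}/s$.*

**Proof** By (3), at least $qn/2$ of the chosen weights exceed $q/(4\sqrt n)$ in magnitude, which gives (a). For (b), the variance of a sign is at least the smaller of its two probabilities. If the children are Gaussian leaves, $v$ is conditionally Gaussian and the claim follows. Otherwise, apply Proposition 5(a) conditionally on $\mathcal F$, with $b=2\max_i|w_i|\le3n^{-1/4}$. ■

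### A.2. Proof of the theorem

Let $G_t(\epsilon)$ be the supremum of $1-\mu$ over spread networks of depth $t$ and one-pass evaluators with $\mathrm EU\le\epsilon$ at the root. It is nondecreasing in $\epsilon$, and $G_0=0$. We show that for a sufficiently small absolute constant $\epsilon_*>0$,

$$G_t(\epsilon)\le C\big(\ln\tfrac1\epsilon\big)^{-1/3}+G_{t-1}(\epsilon^{3/2}),\qquad n^{-1/100}\le\epsilon\le\epsilon_*. \tag{9}$$

**Step-1:** We bound the fraction $Q$ of the children that the root does not call. These children have $U_i=1$. Suppose that $Q\ge\epsilon$ and $U<\sqrt\epsilon$. Lemma 7 gives $s^2\ge Q^3/32$ and $\Phi(-|a|/s)\le2\sqrt\epsilon$. For small $\epsilon$, the latter forces $a^2/s^2\ge\frac12\ln\frac1\epsilon$, so that $Q^3\le64a^2/\ln\frac1\epsilon$. Since $\mathrm P(U\ge\sqrt\epsilon)\le\sqrt\epsilon$ and $\mathrm E|a|^{2/3}\le1$, we obtain

$$\mathrm EQ\le\epsilon+\sqrt\epsilon+4\big(\ln\tfrac1\epsilon\big)^{-1/3}. \tag{10}$$

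This proves (9) for $t=1$. Now let $t\ge2$.

**Step-2:** We show that the children must be much more accurate than the root. Enlarge the transcript by also running the subroutines of the uncalled children. This does not increase $\mathrm EU$. In this step, all quantities refer to the enlarged transcript. Because subroutines take no argument, the pairs $(z_i,U_i)$ are now independent.

Let $u_i\triangleq\mathrm EU_i$ and $u\triangleq\sum_iw_i^2u_i$, and suppose that $u\ge\epsilon^2$. The variable $s^2$ has mean $u$ and variance at most $4/n$. Therefore $\mathrm P(s^2<u/4)\le8/(n\epsilon^4)$.

The variable $a=\sum_iw_iz_i$ is centered with variance $1-u$. We have $\mathrm P(|a|\le\sqrt u)\ge\sqrt u/2$, by Chebyshev's inequality if $u\ge\frac23$, and by Proposition 5(a) otherwise.

Hence, with probability at least $\sqrt u/3$, both $|a|\le2s$ and $s\ge\epsilon/2$ hold. On this event, Lemma 7(b) gives $U\ge\Phi(-2)-6n^{-1/4}/\epsilon\ge\frac1{50}$. It follows that $\sqrt u\le150\epsilon$. This bound also holds trivially when $u<\epsilon^2$.

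**Step-3:** The children with $u_i>\epsilon^{3/2}$ have total squared weight at most $C\sqrt\epsilon$. By Lemma 7(a), they form a fraction of at most $C\epsilon^{1/6}$ of the children. An input is unread only if the child above it is not called, or the subroutine of that child would leave it unread. Thus

$$1-\mu\le\mathrm EQ+C\epsilon^{1/6}+G_{t-1}(\epsilon^{3/2}),$$

and (9) follows from (10).

If $4\delta\le\epsilon_*$, we use (8) and iterate (9) along $\epsilon_j\triangleq\max\{(4\delta)^{(3/2)^j},n^{-1/100}\}$. This yields

$$1-\mu\le C\sum_{j=0}^{L-1}\Big[(2/3)^{j/3}\big(\ln\tfrac1{4\delta}\big)^{-1/3}+(\ln n)^{-1/3}\Big],$$

which implies (4). If $4\delta>\epsilon_*$, then (4) is trivial for large enough $C$. ■

## Appendix B. Proof of Theorem 2

### B.1. Some auxiliary results on a single neuron

Consider a neuron above layer $1$, and let $X_i$ denote the inputs below its $i$th child. By induction over the layers, all values and answers are almost surely odd functions of the inputs. Hence each of them is a uniform sign, and those of different children are independent.

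For finite precisions, the set of inputs that a request causes to be read grows with $k$. Indeed, raising $k$ only removes exits, so the requests sent to the children form a larger set.

**Lemma 8** *For a regular neuron, any child $i$, and $x\ge10\eta$, we have $\mathrm P(|V_j|\le x\mid X_i)\le x$.*

**Proof** The field $V_j$ is a weighted sum of independent uniform signs. Conditioning on $X_i$ fixes one sign. By symmetry, this does not change the law of $|V_j|$, so we may drop the conditioning. Applying Proposition 5(a) to the terms with index above $h$ bounds the probability by $\sqrt{2/\pi}\,x+2\eta\le x$. ■

The lemma applies to all thresholds in (2), since $\tau_{j,k}\ge n^{-1/10}\ge10\eta$.

**Lemma 9** *Every neuron satisfies $y^{(\infty)}=y$ and $\mathrm P(y^{(k)}\ne y)\le4^{-k}$ for $7\le k\le K$.*

**Proof** We use induction over the layers. Neurons in layer $1$ and irregular neurons always answer correctly, so consider a regular neuron.

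For an exact request, each non-supporter contributes $-|w_i|$ to the positive sum $\hat y\sum_iw_iy_i^{(K)}$. Correcting its answer cannot decrease this sum. Hence $\hat y=y$ whenever all supporters are confirmed.

A wrong exit in refinement round $j$ requires $|v-V_j|>\tau_{j,k}$. The terms of $v-V_j=\sum_{i>h}w_i(y_i-y_i^{(j)})$ are independent, centered, and bounded by $2\eta$. Their total variance is at most $4\cdot4^{-j}$. Also, $2\eta\tau_{j,k}/3\le4^{-j}$, because $\eta2^J\sqrt K\to0$. Proposition 5(b) gives

$$\mathrm P(|v-V_j|>\tau_{j,k})\le2e^{-8(j+k)/5}\le2\cdot4^{-j-k}.$$

The sum over $j\ge7$ is at most $3\cdot4^{-7-k}$. This settles the case $k>7$.

For $k=7$, we must also consider the sweep. Let $T$ be the index at which it exits, with $T=n$ if it does not. Let $e_i\le4^{-7}$ be the error probability of $y_i^{(7)}$. The even function $y_iy_i^{(7)}$ is independent of the odd sign $y_i^{(7)}$.

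Condition on $y_1,\ldots,y_h$ and on the answers seen in the sweep. The values $y_i$ with $i>h$ remain independent. For $i\le T$, they have mean $(1-2e_i)y_i^{(7)}$ and variance at most $2^{-12}$. For $i>T$, they are uniform. Consequently,

$$v=W_T-B+D,\qquad B\triangleq\sum_{h<i\le T}2e_iw_iy_i^{(7)},$$

where $D$ is conditionally a sum of independent centered terms bounded by $2\eta$, with variance at most $S_T^2$.

Unconditionally, $B$ is a stopped martingale with increments at most $2^{-13}|w_i|$. Azuma's inequality gives $\mathrm P(|B|>6\cdot2^{-13})\le2e^{-18}$. Outside this event, $|B|\le0.05S_T$, so a wrong exit requires $\sigma(W_T)D\le-3.95S_T$. This has conditional probability at most $\Phi(-3.95)+o(1)$. Here we use Proposition 5(a) if the conditional variance of $D$ is at least $\eta$, and Chebyshev's inequality otherwise.

Since $\Phi(-3.95)<4.2\cdot10^{-5}$, the total error probability is below $5\cdot10^{-5}<4^{-7}$. ■

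**Lemma 10** *The sweep of a regular neuron satisfies $\mathrm E[(n-T)/n]\ge0.058$. On the event of Lemma 6, the bound improves to $0.24$.*

**Proof** Given $y_1,\ldots,y_h$, the process $W_r^2+R_r$ is a martingale whose initial value is at least $1$. If the sweep exits at $r=h$, then $R_T=1$. Otherwise, $|W_T|\le4S_{T-1}+\eta\le4S_T+5\eta$, so that

$$W_T^2+R_T\le17(R_T+2^{-12})+O(\eta). \tag{11}$$

By optional stopping, in either case $\mathrm ER_T\ge\frac1{17}-2^{-12}-O(\eta)>0.0585$. The skipped children have the smallest weights, so $(n-T)/(n-h)\ge R_T$. This proves the first claim.

On the event of Lemma 6, we have $h=0<T$. Conditional Jensen's inequality and (11) give

$$\mathrm E|W_n|^{2/3}\le\mathrm E(W_T^2+R_T)^{1/3}\le17^{1/3}\big(\mathrm ER_T^{1/3}+\tfrac1{16}\big)+o(1).$$

By Proposition 5(a) and $\mathrm EW_n^2=1$, the left side tends uniformly to the Gaussian moment $2^{1/3}\Gamma(5/6)/\sqrt\pi>0.8$. Hence $\mathrm ER_T^{1/3}\ge0.248$. Lemma 6 gives $R_T^{1/3}\le(n-T)/n+o(1)$, and the second claim follows. ■

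**Lemma 11** *Fix a request to the neuron. There are constants $p_i$ such that, given $X_i$, child $i$ receives an exact request with probability at most $p_i$. Their average is at most $0.55$ for an exact request to a regular neuron, and at most $n^{-1/11}$ in all other cases.*

**Proof** Consider first an exact request to a regular neuron. By symmetry, the probability that child $i$ is a supporter does not depend on $X_i$. By the Cauchy–Schwarz inequality, these probabilities sum to

$$\frac n2+\frac12\mathrm E\Big[\hat y\sum_i\sigma(w_i)y_i^{(K)}\Big]\le\frac{n+\sqrt n}2 .$$

A non-supporter receives an exact request only if some other child has erred. Given $X_i$, this has probability at most $n4^{-K}\le1/n$. The first bound follows.

For a finite request to a regular neuron, take $p_i=1$ for $i\le h$. For $i>h$, Lemma 8 allows us to take $p_i=\tau_{J,K}=O(n^{-1/10}\sqrt{\log n})$.

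For an irregular neuron, let $N_r^2\triangleq\sum_{i>r}w_i^2$ and $g\triangleq\lfloor H/2\rfloor$. Irregularity gives $N_{r+1}^2\le(1-\eta^2)N_r^2$ for $r\le H$, as well as $N_g\le|w_g|/\eta$. Thus

$$\sum_{i>H}|w_i|\le\sqrt n\,N_H\le\sqrt n\,\eta^{-1}e^{-\eta^2g/2}|w_g|\le|w_g|.$$

By Proposition 5(c), the neuron fails to exit with probability at most $C/\sqrt g=O(n^{-1/4})$. This event is independent of $X_i$ for $i>H$. For $i\le H$, we take $p_i=1$. ■

### B.2. Proof of the theorem

Let $(\beta,\theta)\triangleq(0.058,\frac1{19})$ in the general case, and $(\beta,\theta)\triangleq(0.24,\frac14)$ on the event of Lemma 6. With $\lambda\triangleq1+\theta$, the value of $1/\lambda$ is $0.95$ or $0.8$, respectively. In both cases,

$$1-\beta+0.12\,\theta\le1/\lambda. \tag{12}$$

**Step-1:** We set up an induction. Let $b_0\triangleq7$, $b_1\triangleq32$, and $b_{m+1}\triangleq2^{b_m}$ for $m\ge1$. Let $M$ be the least index with $b_M\ge K$, and put $k_m\triangleq\min\{b_m,K\}$. Since $b_m\ge\mathrm{tow}(m)$, we have $M\le\log^*n$. Define $\phi_m\triangleq\lambda^m(1+\theta(1-2^{-m}))$ for $m\ge0$. Then $\phi_0=1$, and direct calculation gives

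$$0\le\phi_{m+1}-\phi_m\le\tfrac74\theta\lambda^m,\qquad \phi_{m+1}/\lambda-\phi_m\ge\theta2^{-m-1}. \tag{13}$$

For a neuron, let $\mu(k)$ be the expected fraction of the inputs below it that a request of precision $k$ causes to be read. We claim that every neuron in layer $t\ge1$ satisfies

$$\mu(k_m)\le\lambda^{1-t}\phi_m\quad(0\le m\le M),\qquad \mu(\infty)\le4\lambda^{1-t}\phi_M. \tag{14}$$

This is clear for $t=1$. Assume it for layer $t$, and consider a neuron in layer $t+1$. We measure costs in units of $\lambda^{1-t}$, so the bounds to be shown are $\phi_m/\lambda$ and $4\phi_M/\lambda$.

**Step-2:** We account for exact requests. By Lemma 11, an exact request to a regular neuron costs at most

$$\phi_M+0.55\cdot4\phi_M=3.2\,\phi_M\le4\phi_M/\lambda .$$

In all other cases, the exact requests sent to the children cost at most

$$4n^{-1/11}\phi_M\le\theta2^{-M}/100, \tag{15}$$

where we used $M\le\log^*n$. This settles irregular neurons, which send no other requests.

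**Step-3:** We account for the finite requests sent by a regular neuron that serves precision $k_m$. Fix a child $i>h$. Let $F_r$ be the fraction of the inputs below it that a request of precision $k_r$ to that child causes to be read. It is a function of $X_i$ and is nondecreasing in $r$. Put $F_{-1}=\phi_{-1}=0$.

Let $E_{-1}$ be the event that the child receives a finite request. For $0\le r<M$, let $E_r$ be the event that it receives one with precision above $b_r$. These events are decreasing in $r$. The fraction read because of finite requests is at most

$$\sum_{r=-1}^{M-1}\mathbf 1(E_r)(F_{r+1}-F_r).$$

Suppose that $\mathrm P(E_r|X_i)\le q_r$ for constants $q_r$. Then the expectation of this sum is at most

$$\sum_{r=-1}^{M-1}q_r(\phi_{r+1}-\phi_r). \tag{16}$$

To see this, put $q'_r\triangleq\min_{j\le r}q_j$ for $r<M$ and $q'_M\triangleq0$, so that $\mathrm P(E_r|X_i)\le q'_r$. Summation by parts bounds the expectation by $\sum_r(q'_r-q'_{r+1})\mathrm EF_{r+1}$. The coefficients are nonnegative, so we may apply (14). Summing by parts again and using $q'_r\le q_r$ gives (16).

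For $r\ge0$, the event $E_r$ requires $b_r<J$ and $|V_{b_r}|\le\tau_{b_r,k_m}$. If also $r\ge m-1$, Lemma 8 bounds its conditional probability by $4\sqrt{b_r+b_{r+1}}\,2^{-b_r}$. For such $r$, we may therefore take

$$q_0=\tfrac15,\qquad q_r=10^{-4r}\quad(r\ge1). \tag{17}$$

**Step-4:** We complete the induction. For $m\ge1$, take $q_r=1$ for $r<m-1$, and use (17) otherwise. By (13), the sum (16) is at most

$$\phi_{m-1}+\tfrac74\theta\sum_{r\ge m-1}q_r\lambda^r\le\phi_{m-1}+\tfrac34\theta2^{-m}.$$

After adding (15), the cost is at most $\phi_{m-1}+\theta2^{-m}\le\phi_m/\lambda$.

For $m=0$, the event $E_{-1}=\{T\ge i\}$ is independent of $X_i$, so we take $q_{-1}=\mathrm P(T\ge i)$. By Lemma 10, $\frac1n\sum_{i>h}\mathrm P(T\ge i)\le1-\beta$. The event $E_0$ requires that the sweep does not exit, and hence that $|V_7|=|W_n|<\frac1{16}$. By Lemma 8, we may take $q_0=\frac1{16}$. Using (17) for $r\ge1$ and adding (15), the cost is at most

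$$1-\beta+\tfrac74\theta\Big(\tfrac1{16}+\sum_{r\ge1}(10^{-4}\lambda)^r\Big)+\frac\theta{100}\le1-\beta+0.12\,\theta .$$

By (12), this proves (14).

Finally, if $\delta\le1/n$, we send an exact request to the root. In this case, $M\le\ell$. If $\delta>1/n$, we request precision $k_m$ with $m=\min\{\ell,M\}$. Then $k_m=K$ or $k_m\ge1/\delta$, so the error probability is at most $\delta$ by Lemma 9. In both cases, (14) bounds the cost by $4\lambda^2\lambda^{\ell-L}\le7\lambda^{\ell-L}$. ■

## Appendix C. Proof of Theorem 3

Fix an evaluator with error probability at most $\delta$, and recall the notation of Appendix A.1. Let $\pi_t(\epsilon)$ be the expected fraction of the nodes in layer $t$ that have $U\ge\epsilon$. In particular, $\pi_0(\epsilon)=1-\mu$ for $0<\epsilon\le1$.

**Step-1:** We show that uncertainty in one layer survives into the next. Let $\epsilon\le2^{-100}$ and $\epsilon'\triangleq\exp(-\epsilon^{-7})$, and suppose that $n\ge(\epsilon')^{-8}$.

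If at least $\epsilon n$ children of a neuron have $U_i\ge\epsilon$, then Lemma 7(a) gives $s^2\ge\epsilon^4/32$. If moreover $|a|\le1/\epsilon$, then Lemma 7(b) gives

$$U\ge\Phi(-6\epsilon^{-3})-18(\epsilon')^2\epsilon^{-2}\ge\epsilon',$$

where we used $\Phi(-x)\ge e^{-x^2}$ for $x\ge2$. Hence the fraction of the children with $U_i\ge\epsilon$ is always at most $\epsilon+\mathbf 1(|a|>1/\epsilon)+\mathbf 1(U\ge\epsilon')$. Taking expectations, using $\mathrm Ea^2\le1$, and averaging over layer $t$, we obtain

$$\pi_{t-1}(\epsilon)\le2\epsilon+\pi_t(\epsilon'). \tag{18}$$

**Step-2:** We iterate (18). Let $r\ge5$ and $1\le d\le\min\{L,\ell-1-r\}$. Define $\epsilon_0\triangleq\mathrm{tow}(r)^{-1/8}$ and $\epsilon_{j+1}\triangleq\exp(-\epsilon_j^{-7})$. The numbers $x_j\triangleq\epsilon_j^{-8}$ increase and satisfy $x_{j+1}=\exp(8x_j^{7/8})\le2^{x_j}$. Therefore

$$x_d\le\mathrm{tow}(\ell-1)<\min\{n,1/\delta\},$$

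and (18) applies to each of $\epsilon_0,\ldots,\epsilon_{d-1}$. By (8), we have $\pi_L(\epsilon_d)\le4\delta/\epsilon_d\le4\epsilon_d^7\le\epsilon_0$. It follows that

$$\pi_{L-d}(\epsilon_0)\le2\sum_{j<d}\epsilon_j+\epsilon_0\le4\epsilon_0. \tag{19}$$

Taking $d=L$ and $r=\ell-L-1$ proves (7) when $\ell-L-1\ge5$. In the remaining cases, (7) is trivial because $\mathrm{tow}(4)^{1/8}=4$.

**Step-3:** We show that knowledge of a neuron requires knowledge of its children. For each node, let $\rho\triangleq\mathrm Ez^2=1-\mathrm EU$. For a leaf, $\rho$ is the probability that it is read. We claim that every neuron satisfies

$$\rho\le C\sum_i\Big(w_i^2+\frac1n\Big)\rho_i. \tag{20}$$

Suppose first that the children are Gaussian leaves. Then $|z|=|2\Phi(a/s)-1|\le|a|/s$ when $s>0$. Distinguishing whether $s^2\ge\frac12$, we get $z^2\le2a^2+2(1-s^2)$. Since $\mathrm Ea^2=1-\mathrm Es^2=\sum_iw_i^2\rho_i$, the claim follows.

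Otherwise, the children are signs, and $z=f(z_1,\ldots,z_n)$, where $f$ is the multilinear extension of $\mathbf y\mapsto\sigma(\mathbf w^T\mathbf y)$. Follow these conditional means as the evaluator reads its inputs one at a time. They are martingales that start at zero. Each read changes at most one $z_i$, so the increments satisfy

$$(\Delta z)^2=\sum_i(\partial_if)^2(\Delta z_i)^2 .$$

Stop the martingales as soon as $\sum_iz_i^2>n/16$. By Doob's inequality, this happens with probability at most $\frac{16}n\sum_i\rho_i$.

Before this time, (3) shows that at least $n/4$ indices $j$ satisfy both $|z_j|\le\frac12$ and $|w_j|>1/(4\sqrt n)$. For each of them, $w_jy_j$ gives conditional probability at most $\frac34$ to every interval of length $1/(2\sqrt n)$. Applying Proposition 5(c) conditionally on the current transcript yields

$$|\partial_if|\le\mathrm P\Big(\Big|\sum_{j\ne i}w_jy_j\Big|\le|w_i|\;\Big|\;\text{current transcript}\Big)\le C\big(|w_i|+n^{-1/2}\big).$$

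By orthogonality of martingale increments, the stopped value of $z$ has second moment at most $C\sum_i(w_i^2+1/n)\rho_i$. Since $|z|\le1$, adding the probability of stopping proves (20).

**Step-4:** By (3), (20), and the Cauchy–Schwarz inequality, $\rho^2\le\frac Cn\sum_i\rho_i^2$. The average of $\rho^2$ over the leaves is at most $\mu$. Hence its average over layer $t$ is at most $C^t\mu$.

Let $d\triangleq\min\{L,\max\{\ell-6,0\}\}$ and $t\triangleq L-d$. The average of $\rho$ over layer $t$ is at least $\frac14$. For $d=0$, this is (8). For $d\ge1$, inequality (19) with $r=5$ shows that the average is at least $1-5\epsilon_0$. Therefore $C^t\mu\ge\frac1{16}$. Since $t\le\max\{L-\ell,0\}+6$, we obtain (6). ■
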